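# Minimaxity in Exponential Family Regression under Star-Shaped Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a one-parameter exponential family, with natural parameter vector in a star-shaped subset $K$ of a cube. Li, Yi and Neykov proved that the minimax squared $\ell_2$ error has order $\epsilon^{*2}\wedge\operatorname{diam}(K)^2$, where
$$\epsilon^*=\sup\{\epsilon:\ \kappa\epsilon^2\le\log N^{\rm loc}(\epsilon,c)\}$$
and $N^{\rm loc}$ is the local covering number of $K$. They also proved that a tree-based algorithm attains this order.

We give a short, self-contained proof of both assertions. The model enters through one moment bound for likelihood ratios. The lower bound follows from the Cauchy–Schwarz inequality. The upper bound follows from one union bound, controlled by the series $\sum j^{-2}$, and is attained by maximum likelihood on a single net. The same union bound also handles the tree-based algorithm. The rate is obtained for every $c>1$ and every $\kappa>0$.

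## 1 Introduction

### 1.1 Problem Formulation

Let $Y_1,\dots,Y_n$ be independent, with densities
$$f(y;\theta_i)=h(y)\exp\{\theta_iT(y)-A(\theta_i)\}$$
relative to a $\sigma$-finite measure. The natural parameter domain $\mathcal D$ is an open interval on which $A''$ is continuous and positive. The vector $\theta$ belongs to a known star-shaped set $K\subset I^n$, where $I\subset\mathcal D$ is a compact interval, for instance $I=[-M,M]$. The quantity to be determined, up to factors independent of $n$ and $K$, is
$$\mathcal R_n(f,K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta(Y)-\theta\|^2 .$$

The main theorem of Li, Yi and Neykov [9, Theorem 2.17] identifies its order as $\epsilon^{*2}\wedge\operatorname{diam}(K)^2$ and asserts that their Algorithm 2 attains it. This paper reproves that theorem in full.

### 1.2 Related Literature

Upper bounds in terms of local entropy originate with Le Cam [7] and Birgé [2]. Neykov [10] obtained matching bounds for the Gaussian sequence model over convex sets. Prasadan and Neykov [11] introduced the pruned tree and passed to star-shaped sets by contracting toward a star center. We borrow this contraction from their Lemma 1.4.

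The only earlier proof of the exponential family theorem that we know is the one in [9], whose Appendix A.1 runs to about eight pages. Its lower bound uses Fano's inequality. Its upper bound combines Bernstein's inequality, a tournament lemma, four lemmas imported from [11], and two further lemmas on the iterates. The bounds are matched through monotonicity of the local entropy and a two-case analysis that requires $c$ to be large. The recent work of Li and Neykov [8] on robust regression also relies on Fano's inequality and a tree.

The closest precedent for our upper bound is Birgé's theory of estimation on a single net [3], [4, Section 4]. There the number of net points in a ball of radius $r$ is assumed to grow at most exponentially in $r^2$. The estimators are built from tests, and in some models they reduce to discretized maximum likelihood. The proof of our Lemma 2.3 verifies a growth condition of this kind, using the standard one-step count found, for example, in Yang and Barron [12, Lemma 3].

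Summing moments of likelihood ratios over a discrete model is the method of Barron and Cover [1]. Brinda and Klusowski [5] apply it with Gaussian-shaped sums over a grid. Our lower bound is a form of the known $\chi^2$ alternative to Fano's inequality; see Guntuboyina [6, Example II.5]. We claim none of these general devices as new.

### 1.3 Our Contributions

The contribution is a shorter route to the theorem.

- **A lower bound without cases.** The Cauchy–Schwarz argument works for any number $N\ge2$ of hypotheses, and the inequality defining $\epsilon^*$ already forces $N\ge2$. Small values of $\epsilon^*$ therefore need no separate treatment. (Section 2.1)
- **An upper bound from one union bound.** On a suitable net, the $j$-th closest point to the truth has Gaussian weight at most $j^{-2}$. This gives the rate without a tree, a tournament, a decomposition into shells, or monotonicity of the local entropy. (Sections 2.2.1 and 2.2.2)
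- **The algorithm as a consequence.** The union bound applies to an entire level of the tree at once, so parents and offspring need not be counted. (Section 2.2.3)
- **Fewer restrictions.** The rate holds for all $c>1$ and $\kappa>0$, and the minimum with the diameter can be dropped. (Section 2.3)

### 1.4 Organization

Section 2 states the lower bound, the upper bound and the main theorem. Section 3 evaluates the constants in the Gaussian case, and Section 4 comments on the argument. The proofs for Section 2 are in Appendix A. They use no result from the references.

### 1.5 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\wedge,\vee$ for minimum and maximum. Put $d=\operatorname{diam}(K)$. The problem is trivial when $d=0$, so we assume $d>0$. After $h$ is absorbed into the dominating measure, the likelihood is
$$p_\theta=\exp\Big\{\sum_{i=1}^n\big(\theta_iT(Y_i)-A(\theta_i)\big)\Big\}>0 .$$

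**Definition 1.1 (Star-shaped set).** The set $K$ is star-shaped with center $x_0\in K$ if, for every $t\in[0,1]$, the map $\phi_t(x)=x_0+t(x-x_0)$ sends $K$ into $K$. This map multiplies all distances by $t$.

**Definition 1.2 (Covering and separation).** The covering number $N(\delta,F)$ is the least number of closed $\delta$-balls with centers in $F$ that cover $F$. A set is $\delta$-separated if its distinct points are more than $\delta$ apart. For $\delta>0$, a maximal $\delta$-separated subset of a bounded set $F$ is finite, and every point of $F$ is within $\delta$ of it.

**Definition 1.3 (Local entropy and critical radius).** For fixed $c>1$ and $\kappa>0$, let
$$N^{\rm loc}(\epsilon,c)=\sup_{x\in K}N\big(\epsilon/c,\,B(x,\epsilon)\cap K\big),\qquad \epsilon^*=\sup\{\epsilon>0:\ \kappa\epsilon^2\le\log N^{\rm loc}(\epsilon,c)\}.$$
Comparing volumes gives $N^{\rm loc}\le(1+2c)^n$. Hence the first supremum is attained and $\epsilon^*<\infty$.

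**Remark** (compare [9, Lemma 3.20]). If $0<\epsilon<d/4$, then $K\not\subset B(x_0,2\epsilon)$, so $K$ contains a segment of length $2\epsilon$. This segment lies in the $\epsilon$-ball about its midpoint but in no ball of radius $\epsilon/c$. Thus $N^{\rm loc}(\epsilon,c)\ge2$, and
$$\epsilon^*\ \ge\ \frac d4\wedge\sqrt{\frac{\log2}{\kappa}}\ >\ 0. \tag{1.1}$$

Fix $\eta\in(0,1]$ such that $I':=I+\eta(I-I)\subset\mathcal D$. In the setting of [9], one takes $I=[-M,M]$ and $\eta=1/2$, so that $I'=[-2M,2M]$. The remaining constants are listed below.

| Constant | Definition | Role |
|---|---|---|
| $a,\ b,\ b'$ | $\min_IA'',\ \max_IA'',\ \max_{I'}A''$ | $c(M),\ C(M),\ C'(M)$ in [9] |
| $\gamma,\ \lambda$ | $\eta\wedge\frac{a}{8b'},\ \ \frac{a\gamma}{8}$ | exponents in the union bound |
| $\Lambda$ | $1+2b/a$ | comparison factor |
| $\bar\kappa,\ L$ | $\frac{\kappa}{1-c^{-2}},\ \ 1\vee\sqrt{2\bar\kappa/\lambda}$ | constants for counting net points |
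| $\delta^*$ | $2L\epsilon^*$ | mesh of the net |

The symbols $\lesssim$ and $\asymp$ hide factors depending only on $a,b,b',\eta,\kappa,c$. With the choices made in [9], these depend only on $M$ and the given family.

## 2 Theoretical Results

The following lemma is the only fact about exponential families that we need.

**Lemma 2.1.** *Let $\theta,u,v\in I^n$ and $s\ge0$ satisfy $\theta+s(v-u)\in(I')^n$. Then*
$$\log\mathbb E_\theta\Big(\frac{p_v}{p_u}\Big)^{s}\le\frac{b's^2}{2}\|v-u\|^2-\frac{as}{2}\|v-\theta\|^2+\frac{bs}{2}\|u-\theta\|^2 .$$

### 2.1 Lower Bound

We contract a local packing of $N$ points until each likelihood ratio against its center has second moment at most $\sqrt N$. No estimator can then identify all the points reliably.

**Lemma 2.2.** *Let $t=\eta\wedge\sqrt{\kappa/(2b')}$. Then*
$$\mathcal R_n(f,K)\ge\frac{t^2}{28c^2}\,\epsilon^{*2}.$$

### 2.2 Upper Bound

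#### 2.2.1 Preliminary Lemmas

The geometry of $K$ enters through the following sum.

**Lemma 2.3.** *If $S\subset K$ is $\delta^*$-separated and $\theta\in K$, then*
$$\sum_{v\in S}e^{-\lambda\|v-\theta\|^2}\le\frac{\pi^2}{6}.$$

Together with Lemma 2.1, this controls all likelihood comparisons within $S$ simultaneously.

**Lemma 2.4.** *If $S\subset K$ is $\delta^*$-separated, $\theta\in K$ and $z\ge0$, then*
$$\mathbb P_\theta\Big(\exists\,u,v\in S:\ p_v\ge p_u\ \text{ and }\ \|v-\theta\|^2\ge\Lambda\|u-\theta\|^2+z\Big)\le3e^{-2\lambda z}.$$

#### 2.2.2 Minimax Upper Bound

Fix a maximal $\delta^*$-separated set $S\subset K$. Let $\hat\theta_S$ maximize $p_v$ over $v\in S$, with ties broken in a fixed order.

**Theorem 2.5.** *For every $\theta\in K$,*
$$\mathbb E_\theta\|\hat\theta_S-\theta\|^2\le\Lambda\delta^{*2}+\frac{3}{2\lambda}.$$

#### 2.2.3 Tree-Based Algorithm

This subsection is not needed for the rate. It covers the assertion in [9] about their particular estimator, which we now recall (their Algorithms 1 and 2). Given a constant $C$, put
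$$d_k=2^{1-k}d,\qquad\delta_k=\frac{d_k}{C+1},\qquad d_\infty=0 .$$

*The tree.* Level $\mathcal L(1)$ is an arbitrary point $\Upsilon_1\in K$. Its offspring form $\mathcal L(2)$, a maximal $d/c$-separated subset of $K$. For $k\ge3$, each $w\in\mathcal L(k-1)$ proposes as offspring a maximal $d_k/c$-separated subset of $B(w,2d_k)\cap K$. The lexicographically first unprocessed proposal is kept. It absorbs all other unprocessed proposals within distance $d_k/c$ and inherits their parents. This is repeated until no proposal is left, and the kept points form $\mathcal L(k)$.

For $k\ge2$ and $w\in\mathcal L(k-1)$, let $\mathcal O(w)\subset\mathcal L(k)$ be the resulting offspring of $w$. Kept points do not absorb one another, and absorption moves a proposal by at most $d_k/c$. Consequently:

- **(T1)** $\mathcal L(k)$ is $d_k/c$-separated.
- **(T2)** Every point of $B(w,2d_k)\cap K$ is within $2d_k/c$ of $\mathcal O(w)$.
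- **(T3)** $\mathcal O(w)\subset B(w,3d_k)$.

*The selection.* Given $\Upsilon_{k-1}$, the point $\Upsilon_k$ is the lexicographically first minimizer over $u\in\mathcal O(\Upsilon_{k-1})$ of
$$H_k(u)=\max\big\{\|v-u\|:\ v\in\mathcal O(\Upsilon_{k-1}),\ p_v\ge p_u,\ \|v-u\|\ge C\delta_k\big\},$$
where $\max\varnothing=0$. By (T3), the limit $\Upsilon_\infty=\lim_k\Upsilon_k$ exists.

*The number of steps.* In [9, Theorem 2.15] the algorithm is run for at least $J^*$ steps. Here $J^*$ is the largest $J$ satisfying
$$\kappa\delta_J^2>\big(4\log N^{\rm loc}(c\delta_J,2c)\big)\vee\log2, \tag{2.1}$$
and $J^*=1$ if there is none.

**Theorem 2.6.** *Suppose that $C\ge1+\sqrt{\Lambda+1}$ and $c\ge2(C+1)$. For every $\theta\in K$ and $1\le J\le\infty$,*
$$\mathbb E_\theta\|\Upsilon_J-\theta\|^2\le d_J^2+64c^2\Big(\delta^{*2}+\frac1{2\lambda}\Big).$$

### 2.3 Minimax Rate

**Theorem 2.7.** *Let $K\subset I^n$ be star-shaped, and let $c>1$ and $\kappa>0$. Then*
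$$\mathcal R_n(f,K)\ \asymp\ \epsilon^{*2}\wedge\operatorname{diam}(K)^2\ \asymp\ \epsilon^{*2},$$
*and $\hat\theta_S$ attains this rate. If moreover $C\ge1+\sqrt{\Lambda+1}$ and $c\ge2(C+1)$, then $\Upsilon_J$ attains it for every $J^*\le J\le\infty$.*

**Remark.** This contains [9, Theorem 2.17]. That theorem uses one particular $\kappa=\kappa(M)>0$, and its hypotheses include $c\ge2(C+1)$ and $C\ge2\sqrt{b/a+8}$. The last inequality gives $C\ge6$, and so
$$(C-1)^2\ge C^2/2\ge 2b/a+16>\Lambda+1 .$$
The condition $c>1$ cannot be weakened, since $N^{\rm loc}(\epsilon,c)=1$ whenever $c\le1$.

## 3 Example

In the Gaussian model $Y\sim\mathcal N(\theta,\mathbf I_n)$, the estimator $\hat\theta_S$ is the point of $S$ nearest to $Y$. Here $a=b=b'=1$, and we may take $\eta=1$ for any $I$. Thus $\lambda=1/64$ and $\Lambda=3$. Choosing $c=2$ and $\kappa=1$ in Lemma 2.2 and Theorem 2.5 gives, for every bounded star-shaped $K$,
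$$\frac{\epsilon^{*2}}{224}\le\mathcal R_n(f,K)\le\big(2048\,\epsilon^{*2}+96\big)\wedge d^2 .$$
By (1.1), the two sides agree up to an absolute factor, as in [10, 11].

## 4 Discussion

A direct lower bound needs the entropy to be large relative to $\epsilon^2$, while a direct upper bound needs it to be small. Star-shapedness closes this gap. Contracting a finite configuration by $t$ preserves its cardinality and multiplies its squared radius by $t^2$. Doing this once in each bound makes the value of $\kappa$ irrelevant to the rate, so the two bounds match as soon as they are proved.

### 4.1 Future Work

The net $S$ can have exponentially many points. Under additional assumptions, [9, Section 3] constructs a polynomial-time estimator that is optimal up to polylogarithmic factors. That is a separate theorem, which we have not treated. It would be interesting to know whether an analogue of Lemma 2.4 shortens its proof too.

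## A Deferred Proofs

### A.1 Proof of Lemma 2.1

Put $w=\theta+s(v-u)$ and
$$D(x)=\sum_i\{A(x_i)-A(\theta_i)-A'(\theta_i)(x_i-\theta_i)\}.$$
The terms containing $A'$ cancel in $D(w)-sD(v)+sD(u)$, so
$$p_\theta\,(p_v/p_u)^s=p_w\exp\{D(w)-sD(v)+sD(u)\}.$$
The density $p_w$ integrates to one. By Taylor's theorem,
$$D(w)\le\tfrac{b'}2\|w-\theta\|^2,\qquad D(v)\ge\tfrac a2\|v-\theta\|^2,\qquad D(u)\le\tfrac b2\|u-\theta\|^2 .\qquad\square$$

### A.2 Proof of Lemma 2.2

Take any $\epsilon>0$ with $\kappa\epsilon^2\le\log N$, where $N=N^{\rm loc}(\epsilon,c)$. Then $N\ge2$. Since maximal separated sets are coverings, there exist $x\in K$ and $\epsilon/c$-separated points $x_1,\dots,x_N\in B(x,\epsilon)\cap K$. Put $u=\phi_t(x)$ and $v_j=\phi_t(x_j)$. All these points lie in $K$.

For any estimator $\hat\theta$, the events $E_j=\{\|\hat\theta-v_j\|\le t\epsilon/(2c)\}$ are disjoint. Choose $j$ with $\mathbb P_u(E_j)\le1/N$. Since $t\le\eta$,
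$$v_j+(v_j-u)=v_j+t(x_j-x)\in(I')^n .$$
Lemma 2.1 with $\theta=v=v_j$ and $s=1$ therefore gives
$$\mathbb E_u(p_{v_j}/p_u)^2=\mathbb E_{v_j}(p_{v_j}/p_u)\le e^{b't^2\epsilon^2}\le e^{\kappa\epsilon^2/2}\le\sqrt N .$$
By Cauchy–Schwarz,
$$\mathbb P_{v_j}(E_j)\le\big\{\mathbb P_u(E_j)\,\mathbb E_u(p_{v_j}/p_u)^2\big\}^{1/2}\le N^{-1/4}\le2^{-1/4}<\tfrac67 .$$
So the risk at $v_j$ is at least $\frac17\big(\frac{t\epsilon}{2c}\big)^2$. Take the supremum over $\epsilon$. $\square$

### A.3 Proof of Lemma 2.3

The set $S'=\phi_{1/L}(S)\subset K$ is $2\epsilon^*$-separated. Let
$$m(r)=\max_{x\in K}|S'\cap B(x,r)| .$$
For $r\le\epsilon^*$, separation gives $m(r)\le1$. For $r>\epsilon^*$, each set $B(x,r)\cap K$ with $x\in K$ is covered by at most $e^{\kappa r^2}$ balls of radius $r/c$ centered in $K$. Hence $m(r)\le e^{\kappa r^2}m(r/c)$. Iterating until the radius is at most $\epsilon^*$, we obtain
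$$m(r)\le\exp\{\kappa r^2(1+c^{-2}+c^{-4}+\cdots)\}=e^{\bar\kappa r^2}\qquad\text{for all }r\ge0 .$$

Let $r_1\le r_2\le\cdots$ be the distances from $\theta$ to the points of $S$. The ball $B(\phi_{1/L}(\theta),r_j/L)$ contains at least $j$ points of $S'$, so
$$j\le e^{\bar\kappa r_j^2/L^2}\le e^{\lambda r_j^2/2}.$$
Therefore $\sum_je^{-\lambda r_j^2}\le\sum_jj^{-2}\le\pi^2/6$. $\square$

### A.4 Proof of Lemma 2.4

Fix $u,v\in S$ and write $r_u=\|u-\theta\|$, $r_v=\|v-\theta\|$. Lemma 2.1 applies with $s=\gamma$, because $\gamma\le\eta$. We have $\|v-u\|^2\le2r_u^2+2r_v^2$, $b'\gamma^2\le\lambda$ and $a\gamma=8\lambda$. Markov's inequality thus gives
$$\begin{aligned}\mathbb P_\theta(p_v\ge p_u)\le\mathbb E_\theta(p_v/p_u)^\gamma&\le\exp\big\{\lambda(r_u^2+r_v^2)-4\lambda r_v^2+4\lambda(b/a)r_u^2\big\}\\&=e^{-2\lambda(r_v^2-\Lambda r_u^2)}\,e^{-\lambda r_u^2}\,e^{-\lambda r_v^2}.\end{aligned}$$
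Sum over the pairs with $r_v^2-\Lambda r_u^2\ge z$. By Lemma 2.3, the total is at most $(\pi^2/6)^2e^{-2\lambda z}\le3e^{-2\lambda z}$. $\square$

### A.5 Proof of Theorem 2.5

Some $u\in S$ satisfies $\|u-\theta\|\le\delta^*$, and $p_{\hat\theta_S}\ge p_u$. By Lemma 2.4,
$$\mathbb P_\theta\big(\|\hat\theta_S-\theta\|^2\ge\Lambda\delta^{*2}+z\big)\le3e^{-2\lambda z}.$$
Integrate over $z\ge0$. $\square$

### A.6 Proof of Theorem 2.6

Let $\tau$ be the first $k$ with $\|\Upsilon_k-\theta\|>d_k$, and let $\tau=\infty$ if there is none. Since $d_1=d$, we have $\tau\ge2$. If $J<\tau$ or $\tau=\infty$, then $\|\Upsilon_J-\theta\|\le d_J$. Otherwise (T3) bounds this error by $d_{\tau-1}+3\sum_{k\ge\tau}d_k=8d_\tau$. Thus
$$\|\Upsilon_J-\theta\|^2\le d_J^2+64d_\tau^2. \tag{A.1}$$

Suppose that $\tau=k<\infty$. We use the usual tournament observation, as in [9, Lemma 2.12]. By (T2), some $u\in\mathcal O(\Upsilon_{k-1})$ has $\|u-\theta\|\le2d_k/c\le\delta_k$. Then $\|\Upsilon_k-u\|>d_k-\delta_k=C\delta_k$, so $H_k$ is positive at whichever of $u$ and $\Upsilon_k$ has the smaller likelihood. Since $\Upsilon_k$ minimizes $H_k$, in either case $H_k(u)>0$.

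Hence some $v\in\mathcal L(k)$ satisfies $p_v\ge p_u$ and $\|v-u\|\ge C\delta_k$. For this $v$,
$$\|v-\theta\|^2\ge(C-1)^2\delta_k^2\ge\Lambda\|u-\theta\|^2+\delta_k^2 .$$
When $d_k\ge c\delta^*$, property (T1) lets us apply Lemma 2.4 to the nonrandom set $\mathcal L(k)$. This gives $\mathbb P_\theta(\tau=k)\le3e^{-2\lambda\delta_k^2}$.

Finally, $d_k^2\le c^2\delta_k^2/4=c^2(\delta_k^2-\delta_{k+1}^2)/3$. Therefore
$$\mathbb E_\theta d_\tau^2\le c^2\delta^{*2}+c^2\sum_{k\ge2}(\delta_k^2-\delta_{k+1}^2)\,e^{-2\lambda\delta_k^2}\le c^2\delta^{*2}+c^2\int_0^\infty e^{-2\lambda z}\,dz .$$
The integral equals $1/(2\lambda)$, and (A.1) gives the claim. $\square$

### A.7 Proof of Theorem 2.7

By (1.1), $1\wedge d^2\lesssim\epsilon^{*2}$, and so
$$(\epsilon^{*2}+1)\wedge d^2\lesssim\epsilon^{*2}\wedge d^2. \tag{A.2}$$
An estimator with values in the closure of $K$ has loss at most $d^2$. Lemma 2.2, Theorem 2.5 and (A.2) now give
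$$\epsilon^{*2}\lesssim\mathcal R_n(f,K)\le\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta_S-\theta\|^2\lesssim\epsilon^{*2}\wedge d^2\le\epsilon^{*2}.$$
This proves the first assertion.

For the second, Theorem 2.6 and (A.2) show that it suffices to check $d_{J^*}^2\lesssim\epsilon^{*2}+1$. Put $\delta=\delta_{J^*+1}$, so that $d_{J^*}=2(C+1)\delta\le c\delta$. Since (2.1) fails at $J^*+1$,
$$\kappa\delta^2\le\log2\qquad\text{or}\qquad\frac{\kappa}{4c^2}(c\delta)^2\le\log N^{\rm loc}(c\delta,2c).$$
The first inequality gives $\delta^2\lesssim1$. Under the second, Lemma 2.2 with $(\kappa/(4c^2),2c)$ in place of $(\kappa,c)$ gives $\delta^2\lesssim\mathcal R_n(f,K)\lesssim\epsilon^{*2}$. $\square$
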